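\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Low-Rank Representation in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank representation (LRR) clusters the $n$ columns of a data matrix $X$ by minimizing $\|Z\|_*+\mu\|X-XZ\|_{2,1}$. The linearized alternating direction method with adaptive penalty (LADMAP) lowers the cost of one iteration to $O(rn^2)$ when the iterates have rank $r$, but it gives no data-independent bound on the total cost. We show that, for every data matrix whose LRR has a solution of rank at most $r$, a $(1+\eps)$-approximate solution can be computed with
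$\tO(\nnz(X)+\min\{r^{5/2}n,(rn)^{3/2}\})$
operations in total. Here $\tO$ hides logarithms and powers of $1/\eps$. No incoherence, spectral gap or condition number is involved. For dense square data this bound never exceeds that of a single LADMAP iteration, up to the hidden factors, and it is nearly linear when $r\le n^{1/3}$. We also determine how far matrix-vector methods such as LADMAP can go: at fixed accuracy, $\widetilde\Theta(r^{3/4}n^{1/4})$ products are necessary and sufficient.
\end{abstract}

\section{Introduction}
Nuclear norm minimization turns many low-rank estimation problems into convex programs, usually at a cost far above that of principal component analysis. A prominent example is low-rank representation (LRR), introduced by Liu et al.~\cite{LLY} for robust subspace clustering:
\begin{equation}
\min_{Z\in\mathbb R^{n\times n}}F(Z),\qquad F(Z)=\|Z\|_*+\mu\|X-XZ\|_{2,1}.\label{lrr}
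\end{equation}
Here $X\in\mathbb R^{m\times n}$ is the data matrix, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the columns.

The first solver for (\ref{lrr}) used the alternating direction method (ADM), with $O(n^3)$ operations per iteration. Lin, Liu and Su~\cite{LLS} linearized ADM, let its penalty grow adaptively, stored $Z$ as a skinny SVD, and computed partial SVDs from matrix-vector products. Their method, LADMAP, needs $O(rn^2)$ operations per iteration if the iterates have rank comparable to the rank $r$ of the solution. They proved convergence and observed that the iteration count hardly changed with the problem size. This raises two questions. Can LRR be solved with about $rn^2$ operations \emph{in total}, for all data? If so, are matrix-vector products enough?

In this paper, we answer both questions at any fixed relative accuracy. The answer to the first is yes, and much less is needed. Given an upper bound $k$ on $r$, our algorithm takes
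\[
\tO\big(\nnz(X)+\min\{k^{5/2}n,(kn)^{3/2}\}\big)
\]
operations, where $\nnz(X)$ counts the nonzero entries. It does not use fast matrix multiplication, and $X$ may have full rank. The answer to the second question is no. The number of products needed is $r^{3/4}n^{1/4}$ up to logarithms, so it grows polynomially with $n$ even when $r=1$.

Our work builds on input-sparsity algorithms for low-rank approximation~\cite{CW13} and for $\ell_{2,1}$ subspace approximation~\cite{CW15,SW,FKW}. LRR differs from these problems in three ways. First, $X$ is also the dictionary. Directions that contribute almost nothing to the loss may be indispensable for a cheap representation, so we must keep about $\sqrt{kn}$ directions rather than about $k$. Second, a good subspace for $XZ$ does not give one for $Z$. We obtain the latter from $\tO(k)$ ridge regressions. Third, these regressions cannot afford to multiply by $X$. We replace the dictionary by an operator that can be applied in $\tO(kn)$ time.

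\section{Compressing the LRR Problem}
\subsection{Conventions and Tools}
Replacing $X$ by $\mu X$, we take $\mu=1$. We assume $X\ne0$ and discard zero rows. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_j,z_j,\dots$ for the columns of $X,Z,\dots$. Recall that $\|M\|_*\le\|M\|_{2,1}\le\sqrt n\|M\|_F$ if $M$ has $n$ columns.

Let $\Phi=mn(2+\|X\|)/\eps$. The symbol $\tO$ hides fixed powers of $1/\eps$ and $\log\Phi$, and ``polynomial'' means $\Phi^{O(1)}$. An event holds with high probability (w.h.p.) if its failure probability can be made at most $\Phi^{-c}$ for any constant $c$. We count real arithmetic operations and charge $O(p^2q)$ for the SVD of a $p\times q$ matrix with $p\le q$.

We use sparse embeddings~\cite{Cohen}, in the form given in \cite[Theorem 1 and Remark 2]{CNW}. For polynomially bounded $s\ge1$ and $0<\delta\le1/2$, there is a random matrix $\Pi$ with $O(s\delta^{-2}\log\Phi)$ rows and $O(\delta^{-1}\log\Phi)$ nonzeros per column with the following property. For each fixed $N$ with $\|N\|\le1$ and $\|N\|_F^2\le4s$, w.h.p.\ $\|N^T\Pi^T\Pi N-N^TN\|\le\delta$. We call $\Pi$ an \emph{$(s,\delta)$-embedding}. All embeddings below are drawn independently.

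Fix a subspace $\mathcal H$ of dimension at most $3s$, a number $\lambda>0$ and a matrix $M$ with $\|M\|_F^2\le s\lambda$. Then w.h.p.
\begin{equation}
\big|\|\Pi u\|^2-\|u\|^2\big|\le\delta(\|u\|^2+\lambda\|v\|^2)
\quad\text{whenever }u\in\mathcal H+Mv.\label{emb}
\end{equation}
To see this, let $M'$ be the projection of $M$ onto $\mathcal H^\perp$, and let $N$ consist of an orthonormal basis of $\mathcal H$ followed by $M'(M'^TM'+\lambda I)^{-1/2}$.

We also use two elementary facts.
\begin{itemize}
\item[(T)] A matrix within nuclear distance $b$ of a matrix of rank at most $s$ is the sum of a matrix of rank at most $2s$ and a matrix $M$ with $\|M\|_F^2\le s(b/s)^2$.
\item[(S)] If $K>0$ and $K\ge4\|C\|_*$, then at most $K$ singular values of $M$ exceed $4\|M(I-C)\|_*/K$.
\end{itemize}
For (T), remove the $s$ leading singular values of the difference. For (S), note that $\|Cv\|\le\|v\|/2$ and $\|M(I-C)v\|\le2\|M(I-C)\|_*\|v\|/K$ both hold on a subspace of codimension at most $K$, and restrict $M$ to the image of that subspace under $I-C$.

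\subsection{A Near-Optimal Solution of Small Norm}
Fix $1\le k\le n$ and $0<\eps\le1/4$, and let $F_k=\min\{F(Z):\rank Z\le k\}$. This is the optimal value of (\ref{lrr}) when $k\ge r$. For now, suppose that we know $\Delta$ with $F_k\le\Delta\le2F_k$. Set
\begin{equation}
\begin{gathered}
L=1+\lceil\log_{1+\eps}(2n/\eps)\rceil,\qquad
R^2=\min\{\Delta^2,\,2L\Delta,\,4L^3k\},\\
\ell=\min\{kL,\ \lceil4\Delta+4R\sqrt n/\eps\rceil,\ n\},\\
\eta=\eps\Delta/n,\qquad\kappa=\eps\Delta/R^2,\qquad
\gamma=\sqrt{\kappa\eta}=\eps\Delta/(R\sqrt n).
\end{gathered}\label{par}
\end{equation}
Then $\ell=\tO(k)$ and $\Delta/\gamma=\tO(\sqrt{kn})$.

\begin{prop}\label{p:small}
There is a matrix $Z^\circ$ with $\rank Z^\circ\le\ell$, $\|Z^\circ\|_F\le R$ and $F(Z^\circ)\le F_k+4\eps\Delta\le2\Delta$.
\end{prop}

A dictionary perturbation of spectral norm $\gamma$ therefore changes the loss at $Z^\circ$ by at most $\eps\Delta$. All propositions of this section are proved in Appendix~\ref{a:A}.

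\subsection{Compressing the Data and the Dictionary}
Let $s_0=\ell+\lceil3\Delta/\gamma\rceil$ and let $\Pi$ be an $(s_0,\eps^2)$-embedding. Pad $\Pi X$ with zero rows to get $A\in\mathbb R^{d\times n}$, where $d=\tO(\sqrt{kn})$ is a power of two and
$d\ge C_0(\sqrt n+s_0)\eps^{-1}\log\Phi$ for a large constant $C_0$. Note that $\nnz(A)=\tO(\nnz(X))$.

\begin{prop}\label{p:data}
The following hold w.h.p.
\textbf{(1)} For all $j$ and $z$,
\[
\big|\|a_j-Az\|-\|x_j-Xz\|\big|\le\eps\|x_j-Xz\|+\gamma\|z\|.
\]
In particular, $\|A-AZ^\circ\|_{2,1}\le3\Delta$.
\textbf{(2)} In $\tO(\nnz(X)+k^2n)$ operations we can reorder the columns and find factors $Q_0,C$ of inner dimension $\tO(\ell)$ such that $E=A-Q_0C$ satisfies $\|e_j\|\le w_j:=84\Delta/j$.
\end{prop}

The matrix $E$ is dense and is never formed. Its short columns are numerous, but they can be sketched very coarsely.

\begin{prop}\label{p:dict}
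In $\tO(\nnz(X)+k^2n)$ operations we can represent a matrix $D$ such that w.h.p.\ $\|D-A\|\le\gamma$, and each product $Dv$ or $D^Tu$ takes $\tO(kn)$ operations.
\end{prop}

We now work with the surrogate objective
\[
G(Z)=\|Z\|_*+\frac\kappa2\|Z\|_F^2+\|A-DZ\|_{2,1}.
\]
The loss terms of $F$ and $G$ differ by at most $\eps\|X-XZ\|_{2,1}+2\gamma\sqrt n\|Z\|_F$. Since $2\gamma\sqrt n\|Z\|_F\le\frac\kappa2\|Z\|_F^2+2\eps\Delta$, we obtain
\begin{equation}
(1-\eps)F(Z)\le G(Z)+2\eps\Delta\ \text{ for all }Z,\qquad
G(Z^\circ)\le F_k+9\eps\Delta\le4\Delta.\label{FG}
\end{equation}

\subsection{Reduction to Ridge Regression}
For a subspace $\mathcal Q\subseteq\mathbb R^d$ with orthogonal projector $P$, define
\[
\widetilde G(Z)=\|Z\|_*+\frac\kappa2\|Z\|_F^2+\sum_j\sqrt{\|Pa_j-Dz_j\|^2+\|(I-P)a_j\|^2}.
\]
The next statement adapts the dimension reduction of Sohler and Woodruff~\cite{SW}.

\begin{prop}\label{p:dec}
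In $\tO(\nnz(X)+k^2n)$ operations we can find an orthonormal basis of a subspace $\mathcal Q$ of dimension $\tO(\ell)$ such that w.h.p.\ $|G(Z)-\widetilde G(Z)|\le2\eps\Delta$ for all $Z$ of rank at most $\ell$.
\end{prop}

Put $t_{\max}=5\Delta(\eta^{-1}+\kappa)$, $\xi=\eps\Delta\eta/(\|A\|_F^2+\Delta^2)$ and
\[
\psi_{t,q}(y)=\tfrac12\|Dy-q\|^2+\tfrac t2\|y\|^2.
\]
Call a subspace $\mathcal U\subseteq\mathbb R^n$ \emph{adequate} if
\[
\min_{y\in\mathcal U}\psi_{t,q}(y)\le\min_{y\in\mathbb R^n}\psi_{t,q}(y)+\xi\|q\|^2
\quad\text{for all }q\in\mathcal Q,\ t\in[\gamma^2,t_{\max}].
\]

\begin{prop}\label{p:ridge}
If $\mathcal U$ is adequate, then some $Z$ with all columns in $\mathcal U$ satisfies $G(Z)\le G(Z^\circ)+6\eps\Delta$.
\end{prop}

\section{Solving LRR in Input-Sparsity Time}
It remains to compute an adequate subspace and to minimize over it. Write $\mathcal T=\min\{k^{5/2}n,(kn)^{3/2}\}$, and note that $\mathcal T\ge k^2n$. The proofs for this section are in Appendix~\ref{a:B}.

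\subsection{Solving the Compressed Problem}
\begin{prop}\label{p:solve}
An orthonormal basis $U\in\mathbb R^{n\times p}$ of an adequate subspace, with $p=\tO(\ell)$, can be computed with probability at least $0.999$ in $\tO(\nnz(X)+\mathcal T)$ operations.
\end{prop}

Let $\hat\Pi$ be a $(p,\eps)$-embedding, and put $\hat A=\hat\Pi A$, $\hat D=\hat\Pi DU$ and $\nu=\eps\Delta/p$. For $Y\in\mathbb R^{p\times n}$ define
\begin{align*}
h(Y)&=\min_{Y'}\Big\{\|Y'\|_*+\frac1{2\nu}\|Y-Y'\|_F^2\Big\}+\frac\kappa2\|Y\|_F^2,\\
g(Y)&=\sum_j\sqrt{\|\hat a_j-\hat Dy_j\|^2+\eta^2}.
\end{align*}
We minimize $h+g$ by ADM with penalty $\beta=\sqrt{\kappa(\kappa+1/\nu)}$. In Douglas--Rachford form, the iteration starts at $S=0$ and reads
\begin{equation}
Y=\operatorname{prox}_{h/\beta}(S),\qquad
S\leftarrow S+\operatorname{prox}_{g/\beta}(2Y-S)-Y.\label{adm}
\end{equation}

\begin{prop}\label{p:adm}
W.h.p., after $\tO(1+\sqrt\ell R/\Delta)$ iterations of (\ref{adm}) we have $G(UY)\le F_k+O(\eps\Delta)$. The total cost is $\tO(\nnz(X)+\mathcal T)$.
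\end{prop}

Algorithm~\ref{alg} collects the steps and removes the need to know $\Delta$.

\begin{algorithm}[ht]
\caption{LRR in input-sparsity time}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $X$ (scaled by $\mu$), rank bound $k$, accuracy $\eps$.
\FOR{each $\Delta=2^{-i}\|X\|_{2,1}$, $i\ge0$, with $\Delta\ge\min\{1,\max_j\|x_j\|\}$}
\STATE \textbf{Step 1:} Set the parameters by (\ref{par}). Compute $A$, $Q_0$ and $C$.
\STATE \textbf{Step 2:} Build the dictionary $D$ and the subspace $\mathcal Q$.
\STATE \textbf{Step 3:} Compute $U$ from $\tO(\ell)$ ridge regressions.
\STATE \textbf{Step 4:} Run (\ref{adm}) and keep the skinny SVD of $UY$ as a candidate.
\ENDFOR
\STATE \textbf{Output:} The candidate with the smallest estimated value of $F$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Let $X$, $\mu>0$, $1\le k\le n$ and $0<\eps<1$ be arbitrary. Algorithm~\ref{alg}, run with a small constant multiple of $\eps$, returns the skinny SVD of a matrix $Z$ of rank $\tO(k)$ such that, with probability at least $0.99$,
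\[
F(Z)\le(1+\eps)\min_{\rank Z'\le k}F(Z').
\]
It uses $\tO(\nnz(X)+\min\{k^{5/2}n,(kn)^{3/2}\})$ operations. In particular, $F(Z)\le(1+\eps)\min F$ if (\ref{lrr}) has a solution of rank at most $k$.
\end{theorem}

\subsection{Comparison with Other Methods}
The solvers of \cite{Liu13,Xiao} first factor $X$. Their cost depends on the rank of the data, and this first step is already cubic for noisy square data. Iteratively reweighted least squares~\cite{Lu} solves an $n\times n$ Sylvester equation in every iteration. Divide-and-conquer LRR~\cite{Tal} has recovery guarantees under incoherence assumptions. Sketched subspace clustering~\cite{TG} compresses the dictionary and bounds representation errors, rather than the relative error in (\ref{lrr}). We know of no earlier algorithm that gives a relative error guarantee for all $X$ and $\mu$ at less than the cost of a full SVD.

Among input-sparsity algorithms, those of \cite{ACW} allow regularizers such as the nuclear norm but use a squared loss. Those of \cite{CW15,FKW} use the $\ell_{2,1}$ loss but put no price on the representation.

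\section{The Limits of Matrix-Vector Methods}
A \emph{matrix-vector method} is a randomized algorithm that is given the column norms of $X$ and otherwise learns about $X$ only through adaptively chosen products $Xv$ and $X^Tu$. All other computation is free.

The accelerated LADMAP of \cite{LLS}, with its linearization parameter fixed in advance, is such a method. By induction, its error matrix and multiplier each have the form $X\diag(b)+M$, where the columns of $M$ are known combinations of earlier products $Xv$. The column norms needed for $\ell_{2,1}$ shrinkage can then be found from the $\|x_j\|$ and the vectors $X^TXv$. Hence a run can be simulated with a constant number of products per Lanczos step.

\begin{theorem}\label{t:mv}
\textbf{(1)} A matrix-vector method attains the guarantee of Theorem~\ref{t:main} with $\tO(k^{3/4}n^{1/4})$ products.

\textbf{(2)} There is a constant $c>0$ with the following property. Let $1\le r\le cn$, and consider any matrix-vector method that uses at most $c\,r^{3/4}n^{1/4}$ products. There is an $X\in\mathbb R^{n\times n}$ for which every solution of (\ref{lrr}) with $\mu=1$ has rank at most $r$, while the output satisfies $F(Z)\le2\min F$ with probability at most $1/5$.
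\end{theorem}

Appendix~\ref{a:C} contains the proof. No penalty schedule can therefore bring the worst-case number of Lanczos steps in LADMAP down to $\tO(r)$ when $r\le n^{1-\Omega(1)}$. By contrast, rank-$r$ approximation needs only $\tO(r)$ products at fixed accuracy~\cite{MM}; see \cite{Zhang} for the dependence on the accuracy. Our proof uses the hidden random matrix method of~\cite{BHSW}, which was applied to Haar matrices and one-sided queries in~\cite{DEM}. We use a unitary matrix so that the column norms reveal nothing.

\section{Conclusions}
At fixed relative accuracy, LRR can be solved for all data in time nearly linear in the input, plus $n$ times a small power of the rank. Matrix-vector methods need $\widetilde\Theta(r^{3/4}n^{1/4})$ products. Our guarantees concern the objective value and not the clustering error. The rank bound $k$ is an input: doubling it reaches $r$ within the same complexity, but the algorithm does not certify when this happens. We have not optimized the powers of $1/\eps$ and of the logarithms, and we make no claim about running time in practice.

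\appendix
\section{Proofs of Propositions \ref{p:small}--\ref{p:ridge}}\label{a:A}

\begin{proof}[Proof of Proposition~\ref{p:small}]
Let $Z$ attain $F_k$. The numbers $\omega_j=\|x_j-Xz_j\|+\eta$ lie in $[\eta,2\Delta]$. Partition the indices into at most $L$ classes, on each of which $\omega_j$ varies by a factor of at most $1+\eps$.

Split the SVD of $Z$ as $Z_1+Z_2$, where $Z_1$ contains the $q$ singular values exceeding $L$. Let $P_1$ be the block diagonal orthogonal projector whose block on a class $J$ projects onto the row space of $(Z_1)_{:,J}$. Then $Z_1P_1=Z_1$ and $\rank P_1\le qL$. Put
\[
Z'=P_1+Z(I-P_1)=P_1+Z_2(I-P_1).
\]
We have $\|Z'\|_*\le qL+\|Z_2\|_*\le\|Z\|_*\le\Delta$, $\|Z'\|\le2L$ and $\rank Z'\le kL$. These bounds give $\|Z'\|_F\le R$.

Next, $X-XZ'=(X-XZ)(I-P_1)$, so the Frobenius norm of the residual does not increase on any class. The new loss on $J$ is thus at most $|J|\max_J\omega_j\le(1+\eps)\sum_J\omega_j$. Summing over the classes gives $F(Z')\le F_k+3\eps\Delta$.

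Finally, let $K=\lceil4\Delta+4R\sqrt n/\eps\rceil$. By (S) with $M=X$ and $C=Z$, at most $K$ singular values of $X$ exceed $4\Delta/K$. Obtain $Z^\circ$ by projecting the columns of $Z'$ onto the corresponding right singular space. The rank and the norms do not increase, the rank is at most $K$, and the loss grows by at most $\sqrt n(4\Delta/K)R\le\eps\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:data}]
\textbf{1.} Since $\|X-XZ^\circ\|_*\le2\Delta$, fact (T) gives $X=X_0+M$ with $\rank X_0\le2s_0$ and $\|M\|_F^2\le s_0\gamma^2$. For each $j$, apply (\ref{emb}) with $\mathcal H$ spanned by $x_j$ and the columns of $X_0$. The inequality $|a-b|\le\sqrt{|a^2-b^2|}$ for $a,b\ge0$ gives the first claim. Summing it over the columns of $Z^\circ$ gives $\|A-AZ^\circ\|_{2,1}\le2\Delta+3\eps\Delta\le3\Delta$.

\textbf{2.} We combine successive uniform sampling, as in \cite{FL}, with an exchangeability argument, as in \cite{CLM}. Suppose that $N$ columns remain, and put $\theta=24\Delta/N$. Call column $j$ good if $\|a_j-Az_j^\circ\|\le\theta$. At least $7/8$ of the remaining columns are good.

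Consider any list of $q$ good columns, each at distance more than $2\theta$ from the span of the others. They form a matrix $A'=B'+E'$ with $\rank B'\le\ell$ and $\|E'\|_F\le\sqrt q\,\theta$. The row norms of the pseudoinverse $A'^+$ are the reciprocals of those distances. Hence
\[
q-\ell\le\|I_q-A'^+B'\|_*=\|A'^+E'\|_*\le\|A'^+\|_F\|E'\|_F\le q/2,
\]
and so $q\le2\ell$.

Now draw $16\ell+1$ of the remaining columns independently and uniformly. By exchangeability, the last is farther than $2\theta$ from the span of the others with probability at most $1/8+2\ell/(16\ell+1)\le1/4$. By Markov's inequality, with probability at least $1/2$ the span of $16\ell$ samples is within $2\theta$ of at least half of the remaining columns. With $O(\ell\log\Phi)$ samples this holds w.h.p.

Regress every remaining column on the samples after applying an $(O(\ell\log\Phi),1/2)$-embedding. Remove the $\lceil N/2\rceil$ columns with the smallest sketched residuals, record their coefficients, and give them the positions $\lfloor N/2\rfloor+1,\dots,N$. By (\ref{emb}) with $M=0$, their true residuals have norm at most $2\sqrt3\,\theta\le84\Delta/N$. There are $O(\log n)$ rounds, each costing $\tO(\nnz(A)+\ell^2n)$. The matrix $Q_0$ consists of all sampled columns.
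\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dict}]
We take $D=Q_0C+\widetilde E$. The first $d$ columns of $\widetilde E$ are those of $E$, formed explicitly. For each $N=d,2d,4d,\dots$ below $n$, split the indices $N<j\le2N$ into $d$ groups of size $b=N/d$, treating missing columns as zero. As $n\le d^2$, the number $b$ divides $d$.

Independently for each group $J$, partition the $d$ rows uniformly at random into bins of size $b$, and give each row a random sign. Let $S_J\in\mathbb R^{(d/b)\times d}$ compute the signed sum in each bin. Set $\widetilde E_J=S_J^TS_JE_J$.

We store $S_J$ and $S_JE_J$, which have $d$ nonzero entries each at most. Computing $S_JE_J=S_JA_J-(S_JQ_0)C_J$ costs $\tO(\nnz(A_J)+d\ell)$. There are $O(d\log n)$ groups and $d^2=\tO(kn)$. Both cost bounds follow.

For the error, let $N_J=(S_J^TS_J-I)E_J$, so that $\|D-A\|^2=\|\sum_JN_JN_J^T\|$. For a fixed vector $v$, expanding in the signs gives
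\[
\mathbb E\,(S_J^TS_J-I)vv^T(S_J^TS_J-I)
=\frac{b-1}{d-1}\big(\|v\|^2I+vv^T-2\diag(v_i^2)\big)\preceq\frac{2b}d\|v\|^2I.
\]
Each value of $N$ thus contributes at most $(2b/d)N(84\Delta/N)^2=O(\Delta^2/d^2)$ to $\|\sum_J\mathbb EN_JN_J^T\|$. By Hoeffding's inequality in each bin, w.h.p.\ $\|S_J^TS_Je_j\|^2=b\|S_Je_j\|^2=O(b\log\Phi)\|e_j\|^2$ for all $j\in J$. Therefore w.h.p.
\[
\|N_J\|^2=O(b^2\log\Phi)(\Delta/N)^2=O(\Delta^2d^{-2}\log\Phi).
\]

The matrix Chernoff bound~\cite{Tropp} states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a$, whose expectation has norm at most $a'$, has norm $O(a'+a\log(d/\rho))$ with probability $1-\rho$. Apply it after replacing by zero each $N_J$ that violates the last display. W.h.p.\ this gives $\|D-A\|=O(\Delta d^{-1}\log\Phi)\le\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dec}]
Let $W=\sum_jw_j=O(\Delta\log\Phi)$ and $s=\lceil\ell W^2/(\eps\Delta)^2\rceil$. Draw an $(s,1/2)$-embedding $\Pi'$, and let $\mathcal Q$ be spanned by the columns of $Q_0$ and of $A\diag(w)^{-1/2}\Pi'^T$. Forming and orthonormalizing these $\tO(\ell)$ vectors has the stated cost.

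The matrix $M=\diag(w)^{-1/2}E^T$ satisfies $\|M\|_F^2\le W$. If $u\perp\mathcal Q$, then $u^TA=u^TE$ and $\Pi'Mu=0$, so (\ref{emb}) gives $\|Mu\|^2\le(W/s)\|u\|^2$. For any subspace $\mathcal L\perp\mathcal Q$ of dimension at most $\ell$, it follows that
\[
\sum_j\|P_{\mathcal L}a_j\|\le\sqrt W\Big(\sum_j\frac{\|P_{\mathcal L}e_j\|^2}{w_j}\Big)^{1/2}\le W\sqrt{\ell/s}\le\eps\Delta.
\]
Given $Z$, take $\mathcal L$ to be the range of $(I-P)DZ$. The vector $(I-P-P_{\mathcal L})a_j$ is orthogonal to $Pa_j-Dz_j\in\mathcal Q+\mathcal L$. Hence the $j$th loss terms of $G$ and $\widetilde G$ are both within $\|P_{\mathcal L}a_j\|$ of
\[
\big(\|Pa_j-Dz_j\|^2+\|(I-P-P_{\mathcal L})a_j\|^2\big)^{1/2}.
\]
Summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ridge}]
We may assume $Z^\circ\ne0$. Let $U^\circ\Sigma V^T$ be its skinny SVD. We search among the matrices $Z=YV^T$, all of which have rank at most $\ell$.

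Let $\omega_j$ be $\eta$ plus the $j$th loss term of $\widetilde G(Z^\circ)$, so that $\eta\le\omega_j\le5\Delta$. Put $\Omega=\diag(\omega)$ and $H=(\Sigma+\eta I)^{-1}+\kappa I$. As in reweighted least squares~\cite{Lu}, we use
\[
\|Y\|_*\le\tfrac12\tr\big(Y(\Sigma+\eta I)^{-1}Y^T\big)+\tfrac12\tr(\Sigma+\eta I),
\qquad\sqrt x\le\frac x{2\omega_j}+\frac{\omega_j}2.
\]
These inequalities give a quadratic majorant
\[
\widetilde G(YV^T)\le\mathcal M(Y)=\tfrac12\tr(YHY^T)+\tfrac12\|(PA-DYV^T)\Omega^{-1/2}\|_F^2+\text{const}.
\]
At $Y=U^\circ\Sigma$, each singular value and each column contributes a slack of at most $\eta/2$. Thus $\min\mathcal M\le\widetilde G(Z^\circ)+\eps\Delta$.

Choose an invertible $T$ with $T^TV^T\Omega^{-1}VT=I$ and $T^THT=\diag(t_i)$. The bounds on $H$ and $\Omega$ give $\gamma^2=\kappa\eta\le t_i\le t_{\max}$. The matrix $N=\Omega^{-1/2}VT$ has orthonormal columns. Let $q_i\in\mathcal Q$ be the columns of $PA\Omega^{-1/2}N$. Then
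\[
\mathcal M(Y'T^T)=\sum_i\psi_{t_i,q_i}(y_i')+\text{const},
\qquad\sum_i\|q_i\|^2\le\|A\|_F^2/\eta.
\]
By adequacy, we can take every $y_i'$ in $\mathcal U$ at a total excess of at most $\eps\Delta$. The matrix $Z=Y'T^TV^T$ then has its columns in $\mathcal U$ and satisfies $\widetilde G(Z)\le\widetilde G(Z^\circ)+2\eps\Delta$. Apply Proposition~\ref{p:dec} to $Z$ and to $Z^\circ$.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{a:B}
From $\|X\|\le\|X\|\|Z\|+\|X-XZ\|$ and $F(0)=\|X\|_{2,1}$ we get
\begin{equation}
\min\{1,\|X\|\}\le F_k\le\|X\|_{2,1}.\label{range}
\end{equation}
Consequently $\Delta/R$, $\gamma$, $1/\gamma$, $\|D\|$, $t_{\max}$ and $1/\xi$ are all polynomially bounded.

\begin{proof}[Proof of Proposition~\ref{p:solve}]
\textbf{1.} We first reduce to finitely many systems. The minimizer of $\psi_{t,q}$ is $y_t=D^T(DD^T+tI)^{-1}q$. Write $\|y\|_t^2=\|Dy\|^2+t\|y\|^2$. The excess of $\psi_{t,q}$ at $y$ is $\frac12\|y-y_t\|_t^2$, and $\|y_t\|_t\le\|q\|$.

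Cover $[\gamma^2,t_{\max}]$ by $O(\log\Phi)$ intervals $[a,3a/2]$ with $a\ge\gamma^2$. In each, take $b=O(\log\Phi)$ equally spaced nodes $t_i$, with Lagrange polynomials $c_i(t)$. For $x\ge0$,
\[
\sum_i\frac{c_i(t)}{x+t_i}=\frac1{x+t}\Big(1-\prod_i\frac{t_i-t}{x+t_i}\Big),
\]
because both sides are polynomials in $t$ of degree less than $b$ that agree at the nodes. On the interval, the product has modulus at most $2^{-b}$. The SVD of $D$ now gives $\|\sum_ic_i(t)y_{t_i}-y_t\|_t\le2^{-b}\|q\|$.

Moreover $\sum_i|c_i(t)|\le b^b$. It therefore suffices to compute $y_{t_i}$ to $\tO(1)$ digits, for every node and every vector $q$ in the orthonormal basis of $\mathcal Q$. The span of these $\tO(\ell)$ vectors is adequate, and orthonormalizing them costs $\tO(\ell^2n)$.

\textbf{2.} We next build a preconditioner. For an integer $s\ge\ell$, let $A_s=A\Pi_s^T$ with $\Pi_s$ an $(s,1/2)$-embedding. Since $A$ is within nuclear distance $3\Delta$ of rank $\ell$, (T) and (\ref{emb}) give w.h.p.
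\begin{equation}
\tfrac12(AA^T+tI)\preceq A_sA_s^T+tI\preceq2(AA^T+tI)
\quad\text{for }t\ge(3\Delta/s)^2.\label{pre}
\end{equation}
For $t\ge\gamma^2$, the matrices $AA^T+tI$ and $DD^T+tI$ are within a factor $3$ of each other. Hence $M_t=A_{s_0}A_{s_0}^T+tI$ is within a factor $6$ of $DD^T+tI$.

Richardson iteration with step $\frac16M_t^{-1}$ contracts the error by $35/36$ in the norm of $DD^T+tI$. It still contracts if $M_t^{-1}$ is applied with a small constant relative error in the $M_t$-norm. In all, we need $\tO(\ell)$ such approximate solves and $\tO(\ell)$ products with $D$ or $D^T$. The products cost $\tO(k^2n)$.

\textbf{3.} It remains to apply $M_t^{-1}$. If $k>\sqrt n$, we factor the $\tO(1)$ matrices $M_t$ directly, at cost $\tO(d^3)=\tO(\mathcal T)$.

If $k\le\sqrt n$, we use the following case of \cite[Theorem 3]{DS}. Let $N$ have $d$ columns, and let its row count and condition number be $d^{O(1)}$. Suppose that
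\begin{equation}
\frac1{d-\ell}\sum_{i>\ell}\frac{\sigma_i(N)}{\sigma_d(N)}=O(1).\label{avg}
\end{equation}
Then, for a least squares problem in $N$ with solution $x^*$ and any constant $\delta>0$, one can find $x$ with $\|N(x-x^*)\|\le\delta\|Nx^*\|$ in $\tO(\nnz(N)+d^2+\ell^3)$ operations, with failure probability inverse polynomial in $d$.

Put $t'=\max\{t,(3\Delta/\ell)^2\}$ and
\[
T=(I+A_\ell A_\ell^T/t')^{-1/2},\qquad
N=\begin{bmatrix}A_{s_0}^T\\ \sqrt t\,I\end{bmatrix}T.
\]
As $T-I$ has rank $\tO(\ell)$, forming $N$ costs $\tO(d^2\ell)$. By (\ref{pre}), the eigenvalues of $N^TN=TM_tT$ lie in $[t/4,4t']$, so $N$ has condition number $O(d)$. Since $\|T\|\le1$, we also have $\sigma_i(N)\le2(\sigma_i(A)+\sqrt t)$. Now (\ref{avg}) follows from $\sum_{i>\ell}\sigma_i(A)\le3\Delta\le d\sqrt t$ and $d\ge2\ell$.

For the right-hand side $(0,v/\sqrt t)$ we have $Tx^*=M_t^{-1}v$, and the error bound above is the required one. The $\tO(\ell)=d^{O(1)}$ calls cost $\tO(k^2n+k^4)=\tO(k^2n)$ in total.
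\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:adm}]
Apply (\ref{emb}) to the span of $a_j$ and the columns of $DU$, for each $j$. The two smoothings change the objective by at most $p\nu/2$ and $n\eta$. Thus w.h.p.
\[
|h(Y)+g(Y)-G(UY)|\le\eps G(UY)+2\eps\Delta\quad\text{for all }Y.
\]
By Proposition~\ref{p:ridge} and (\ref{FG}), it suffices to minimize $h+g$ to within $\eps\Delta$.

The function $h$ is $\kappa$-strongly convex and has a $\kappa\chi$-Lipschitz gradient, where $\chi=1+pR^2/(\eps\Delta)^2$. For $\beta=\kappa\sqrt\chi$, the map $2\operatorname{prox}_{h/\beta}-I$ has Lipschitz constant $(\sqrt\chi-1)/(\sqrt\chi+1)$~\cite{GB}, while $2\operatorname{prox}_{g/\beta}-I$ is nonexpansive. So (\ref{adm}) is a contraction with factor $1-1/(\sqrt\chi+1)$.

Its fixed point is $Y^*+\nabla h(Y^*)/\beta$, where $Y^*$ minimizes $h+g$. Since $\kappa\|Y^*\|_F^2=O(\Delta)$ and $\nabla h(0)=0$, this point has norm $O(R\sqrt{\chi/\eps})$, which is at most $\Delta$ times a polynomial. The objective has a polynomial Lipschitz constant on a ball of that size. Hence $O(\sqrt\chi\log\Phi)$ iterations suffice. By contraction, each proximal map is needed only to accuracy $\Delta$ divided by a polynomial.

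The proximal map of $h$ takes one SVD of a $p\times n$ matrix. That of $g$ separates over columns. At a column $v$, the identity $\sqrt x=\min_{\omega>0}(x/\omega+\omega)/2$ shows that it equals
\[
v+\hat D^T(\hat D\hat D^T+\beta\omega I)^{-1}(\hat a_j-\hat Dv),
\]
where $\omega\in[\eta,\eta+\|\hat a_j-\hat Dv\|]$ minimizes a convex function of one variable. In the singular basis of $\hat D$, bisection finds $\omega$ to the required accuracy in $\tO(p)$ operations. An iteration therefore costs $\tO(\ell^2n)$. Forming $\hat A$ and $\hat D$ costs $\tO(\nnz(X)+k^2n)$.

The iterations cost $\tO(\ell^2n+\ell^{5/2}nR/\Delta)$ in total. This is $\tO(k^{5/2}n)$ because $R\le\Delta$. It is also $\tO((kn)^{3/2})$, because (\ref{par}) gives
\[
\ell R/\Delta\le1+4R+8L\sqrt n/\eps=\tO(\sqrt n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The algorithm tries $O(\log\Phi)$ values of $\Delta$, and we abort any trial that exceeds the stated budget. By (\ref{range}), one value satisfies $F_k\le\Delta\le2F_k$. For that value, the propositions and (\ref{FG}) give $F(UY)\le(1+O(\eps))F_k$.

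To compare the candidates, apply a new $(1,\eps)$-embedding to $X$. W.h.p.\ it preserves the norm of every residual column of every candidate within a factor $1\pm\eps$. The sketched residuals cost $\tO(\nnz(X)+kn)$, and the nuclear norms are read from the skinny SVDs. The selected candidate thus has value at most $(1+O(\eps))F_k$.
\end{proof}

\section{Proof of Theorem~\ref{t:mv}}\label{a:C}
\begin{proof}[Proof of (1)]
Run Algorithm~\ref{alg} with $D=A$. Outside the ridge regressions, it only multiplies $X$ on the left or right by known matrices with $\tO(k)$ rows or columns in total.

Let $s=\ell+\lceil k^{3/4}n^{1/4}\rceil$ and compute $A_s$ with $\tO(s)$ products. Solve the systems in $AA^T+tI$ by conjugate gradients with the preconditioner $A_sA_s^T+\max\{t,(3\Delta/s)^2\}I$. By (\ref{pre}), each system takes $\tO(1+\Delta/(s\gamma))=\tO(1+\sqrt{kn}/s)$ products. The total is $\tO(s+k\sqrt{kn}/s)=\tO(k^{3/4}n^{1/4})$.
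\end{proof}

\begin{proof}[Proof of (2)]
Notation is local to this proof.

\textbf{1.} \emph{The instance.} Let $\zeta>0$ be a small absolute constant and $k=\lceil r/2\rceil$. Let $s$ be the largest multiple of $4$ such that $k(4s+n')\le n$, where $n'=\lceil s^4/\zeta^6\rceil$. For small $c$ we have $s\ge4$, and $N=ks$ satisfies $N/4\ge c\,r^{3/4}n^{1/4}$.

Let $O$ be a Haar unitary matrix of order $N$, and let $J$ consist of the first $k$ standard basis vectors. Identify $\mathbb C^N$ with $\mathbb R^{2N}$. With $\theta=\zeta/s$ and $\delta=\sqrt s/n'$, put
\[
X=\begin{bmatrix}\theta I&-\theta O&\delta J\otimes\mathbf1_{n'}^T\\-\theta I&\theta I&0\end{bmatrix},
\]
padded with zeros to size $n\times n$. The last block has $k$ clusters of $n'$ equal columns. The column norms do not depend on $O$, and a product with $X$ or $X^T$ needs one evaluation of $O$ or $O^*$.

\textbf{2.} \emph{All solutions have low rank.} The dual of (\ref{lrr}) maximizes $\langle X,Y\rangle$ subject to $\|X^TY\|\le1$ and $\|y_j\|\le1$. By symmetry, it has a solution $Y$ that is constant on each cluster and zero on the padding. Every primal solution satisfies $\langle X^TY,Z\rangle=\|Z\|_*$, so its rank is at most the number of unit singular values of $X^TY$.

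The cluster columns of $X^TY$ have rank at most $k$. The other columns have total squared norm at most $4N\|X\|^2\le4N(4\theta^2+\delta^2n')<k$. Hence $\rank Z\le2k-1\le r$.

\textbf{3.} \emph{The optimal value is small.} Let $q=\lceil s/\zeta^2\rceil$. For a column $u$ of $J$, put $b=q^{-1}\sum_{j=0}^{q-1}\sum_{i=0}^{j-1}O^iu$. Then $u-(I-O)b=q^{-1}\sum_{j=0}^{q-1}O^ju$. Multiplying $O$ by a phase preserves its law, so $\mathbb E\langle O^iu,O^ju\rangle=0$ for $i\ne j$. It follows that $\mathbb E\|b\|^2\le q$ and $\mathbb E\|u-(I-O)b\|^2=1/q$.

Represent each copy of $\delta u$ by the coefficients $(\delta/\theta)(b,b,0)$, and leave the first $4N$ columns unrepresented. This gives
\[
\mathbb E\min F\le k\frac\delta\theta\sqrt{2n'q}+\frac{kn'\delta}{\sqrt q}+4\sqrt2N\theta\le9\zeta k.
\]
Put $\phi=180\zeta$. With probability at least $0.9$ we have $2\min F\le\phi k$. By averaging over the random choices of the method, it suffices to show that a deterministic method with at most $N/4$ products achieves $F(Z)\le\phi k$ with probability at most $0.1$.

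\textbf{4.} \emph{A good output nearly solves $k$ linear systems.} Average the columns of $Z$ within each cluster. Write the first two row blocks of the result as $(\delta/\theta)B'$ and $(\delta/\theta)B$. Sum the rows of the third block within each cluster to get a real $k\times k$ matrix $C$. This matrix is a compression of $Z$, so $\|C\|_*\le\|Z\|_*$.

The averaged residual has blocks $\delta(J(I-C)-B'+OB)$ and $\delta(B'-B)$, and its $\ell_{2,1}$ norm is at most $F(Z)/n'$. Adding the blocks, we see that $F(Z)\le\phi k$ implies
\begin{equation}
\|C\|_*\le\phi k,\qquad\|J(I-C)-(I-O)B\|_{2,1}\le2\phi k/\sqrt s.\label{succ}
\end{equation}
Fix any $\rho<\infty$, and let $\mathcal S$ be the event that (\ref{succ}) holds and $\|B\|_{2,1}\le\rho$. We let the method make $k$ further queries to learn $OB$. Then $\mathcal S$ is determined by the transcript. As $N/4+k\le N/2$, we may add queries until $O$ is known on a subspace $\mathcal V$ of complex dimension exactly $N/2$.

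\textbf{5.} \emph{The transcript cannot rule out eigenvalues near $1$.} Put $\mathcal W=O\mathcal V$. By unitary invariance and induction on the queries, the restriction of $O$ to $\mathcal V^\perp$ is, given the transcript, a Haar unitary map onto $\mathcal W^\perp$.

Almost surely $1$ is not an eigenvalue of $O$. The map $v\mapsto Ov-P_{\mathcal W}v$ from $\mathcal V$ to $\mathcal W$ is then invertible, since $Ov=P_{\mathcal W}v$ forces $v\in\mathcal W$ and $Ov=v$. So each $a\in\mathcal V^\perp$ has a unique $v\in\mathcal V$ with $Ov=P_{\mathcal W}(a+v)$. Define $Ta=P_{\mathcal W^\perp}(a+v)$. The linear map $T$ depends only on the transcript, and
\[
\|Ta\|^2=\|a+v\|^2-\|v\|^2=\|a\|^2,\qquad(I-O)(a+v)=Ta-Oa.
\]
Thus $O'=T^{-1}O|_{\mathcal V^\perp}$ is conditionally Haar of order $N/2$, and $\|(I-O)(a+v)\|=\|(I-O')a\|$. Since $\|a+v\|\ge\|a\|$, the minimax principle shows that $O$ has at least as many eigenvalues within distance $\alpha$ of $1$ as $O'$ does.

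Let $\mathcal E_\alpha$ be the event that $O$ has at least $k$ such eigenvalues, and let $\pi_N(\alpha)$ be its probability. We have proved that
\begin{equation}
\Pr(\mathcal S\cap\mathcal E_\alpha)\ge\Pr(\mathcal S)\,\pi_{N/2}(\alpha).\label{low}
\end{equation}

By Weyl's formula, the $k$-point correlation function of the eigenvalues of $O$ is
\[
(2\pi)^{-k}\prod_{i<j}|z_i-z_j|^2\ \mathbb E\prod_{i=1}^k|\det(z_iI-O_{N-k})|^2,
\]
where $O_a$ denotes a Haar unitary of order $a$. As $\alpha\to0$, the expected number of $k$-tuples of eigenvalues near $1$ has order $\alpha^{k^2}$, while that of $(k+1)$-tuples is $O(\alpha^{(k+1)^2})$. So $\pi_N(\alpha)$ is asymptotic to the expected number of unordered $k$-tuples. The moment formula of Keating and Snaith~\cite{KS} reads
$\mathbb E|\det(I-O_a)|^{2k}=\prod_{i,j=1}^k\frac{a+i+j-1}{i+j-1}$.
Since $N\ge4k$, it gives
\begin{equation}
\lim_{\alpha\to0}\frac{\pi_N(\alpha)}{\pi_{N/2}(\alpha)}
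=\prod_{i,j=1}^k\frac{N-k+i+j-1}{N/2-k+i+j-1}\le3^{k^2}.\label{ratio}
\end{equation}

\textbf{6.} \emph{Eigenvalues near $1$ make success unlikely.} Diagonalize $O$ by a Haar unitary matrix independent of the eigenvalues. Let $\Xi$ contain the eigenvectors of the $k$ eigenvalues nearest to $1$, and put $M=\Xi^*J$. On $\mathcal S\cap\mathcal E_\alpha$, for small $\alpha$, (\ref{succ}) yields
\[
\|(\operatorname{Re}M)(I-C)\|_*\le2\phi k/\sqrt s+\alpha\rho\le3\phi k/\sqrt s.
\]
Take $\phi\le1/8$ and apply (S) with $K=k/2$. It shows that $\operatorname{Re}M$ has at least $j=\lceil k/2\rceil$ singular values not exceeding $24\phi/\sqrt s$. Call this event $\mathcal B$. It is independent of $\mathcal E_\alpha$, so (\ref{low}) and (\ref{ratio}) give $\Pr(\mathcal S)\le3^{k^2}\Pr(\mathcal B)$.

The matrix $M$ is a $k\times k$ corner of a Haar unitary. Its density on $\{\|M\|\le1\}$ is~\cite{Collins,Hua}
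\[
\pi^{-k^2}\prod_{i=1}^k\frac{(N-i)!}{(N-k-i)!}\,\det(I-MM^*)^{N-2k}
\le(N/\pi)^{k^2}e^{-N\|M\|_F^2/2}.
\]
The right side is $2^{k^2}$ times a Gaussian density under which $\Gamma=\sqrt N\operatorname{Re}M$ has independent standard normal entries. Szarek's theorem~\cite{Szarek} states that $\Pr(\sigma_{k-j+1}(\Gamma)\le aj/\sqrt k)\le(C_1a)^{j^2}$ for an absolute constant $C_1$. As $24\phi\sqrt{N/s}\le48\phi j/\sqrt k$, we conclude that
\[
\Pr(\mathcal S)\le6^{k^2}(48C_1\phi)^{k^2/4}\le0.1
\]
when $\zeta$ is small enough. This bound does not depend on $\rho$, and letting $\rho\to\infty$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACW} H. Avron, K. Clarkson and D. Woodruff. Sharper bounds for regularized data fitting. In \emph{RANDOM}, 2017.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
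\bibitem{CW13} K. Clarkson and D. Woodruff. Low rank approximation and regression in input sparsity time. In \emph{STOC}, 2013.
\bibitem{CW15} K. Clarkson and D. Woodruff. Input sparsity and hardness for robust subspace approximation. In \emph{FOCS}, 2015.
\bibitem{Cohen} M. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In \emph{SODA}, 2016.
\bibitem{CLM} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem{CNW} M. Cohen, J. Nelson and D. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016. arXiv:1507.02268.
\bibitem{Collins} B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. \emph{Probab. Theory Related Fields}, 2005.
\bibitem{DEM} M. Derezi\'nski, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
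\bibitem{DS} M. Derezi\'nski and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
\bibitem{FL} D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.
\bibitem{FKW} Z. Feng, P. Kacham and D. Woodruff. Dimensionality reduction for the sum-of-distances metric. In \emph{ICML}, 2021.
\bibitem{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automatic Control}, 2017.
\bibitem{Hua} L. K. Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. AMS, 1963.
\bibitem{KS} J. Keating and N. Snaith. Random matrix theory and $\zeta(1/2+it)$. \emph{Comm. Math. Phys.}, 2000.
\bibitem{LLS} Z. Lin, R. Liu and Z. Su. Linearized alternating direction method with adaptive penalty for low-rank representation. In \emph{NIPS}, 2011.
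\bibitem{Liu13} G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu and Y. Ma. Robust recovery of subspace structures by low-rank representation. \emph{IEEE Trans. PAMI}, 2013.
\bibitem{LLY} G. Liu, Z. Lin and Y. Yu. Robust subspace segmentation by low-rank representation. In \emph{ICML}, 2010.
\bibitem{Lu} C. Lu, Z. Lin and S. Yan. Smoothed low rank and sparse matrix recovery by iteratively reweighted least squares minimization. \emph{IEEE Trans. Image Processing}, 2015.
\bibitem{MM} C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{NIPS}, 2015.
\bibitem{SW} C. Sohler and D. Woodruff. Strong coresets for $k$-median and subspace approximation: Goodbye dimension. In \emph{FOCS}, 2018.
\bibitem{Szarek} S. Szarek. Condition numbers of random matrices. \emph{J. Complexity}, 1991.
\bibitem{Tal} A. Talwalkar, L. Mackey, Y. Mu, S.-F. Chang and M. Jordan. Distributed low-rank subspace segmentation. In \emph{ICCV}, 2013.
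\bibitem{TG} P. Traganitis and G. Giannakis. Sketched subspace clustering. \emph{IEEE Trans. Signal Processing}, 2018.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Xiao} S. Xiao, W. Li, D. Xu and D. Tao. FaLRR: A fast low rank representation solver. In \emph{CVPR}, 2015.
\bibitem{Zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
\end{thebibliography}

\end{document}
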